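\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathsf R}
\newcommand{\D}{\mathsf D}
\newcommand{\eps}{\varepsilon}
\newcommand{\qed}{\hfill$\square$\medskip}

\title{A Two-Thirds Law for Learning under\\ Commission and Omission Event Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recorded event streams contain spurious events and miss real ones. Each such error also corrupts the history from which later events are predicted. We determine how accurately a general conditional intensity can be learned when an adversary inserts and deletes $\eps$ events per unit time. If one event changes the future intensity by at most $\Gamma$ in total, the optimal error for small $\eps$ is of order $\Gamma^{1/3}\eps^{2/3}\log^{1/3}(1/\eps)$. The upper bound is an oracle inequality for arbitrary working models. It requires no knowledge of $\eps$ and does not depend on the memory length or on the number of event types. The matching lower bound, proved for $\Gamma\le1/2$, already holds for a Poisson process against one stable nonlinear Hawkes process, with either type of outlier alone. The same rate is the separation threshold for clustering event streams. If the adversary cannot look ahead, the optimal error drops to order $\eps$.
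\end{abstract}

\section{Introduction}

Purchases, medical records and viewing logs all arrive as streams of time-stamped events. A temporal point process (TPP) describes such a stream by its conditional intensity, the rate of the next event given the past. This one object is used to forecast behavior, to flag anomalies and to group users. It has to be learned from logs with \emph{commission} outliers, which are events that should not be there, and \emph{omission} outliers, which are events that are missing \cite{LH}.

Earlier work limits either the model or the outliers. Robust M-estimators are available for Poisson processes \cite{AG}, and spectral methods for Hawkes processes with independent noise \cite{BCMS}. Other methods allow commissions only \cite{ZITAD}, or treat whole sequences as outliers \cite{ZFY24}. The closest work is that of Zhang, Fang and Yu \cite{ZFY}, who allow both types inside random windows covering a fraction $\eta$ of the time. For a working model with $H$ parameters, fitted to $N$ streams of $L$ periods, they obtain local convergence up to an error $\sqrt H\,(\eta+(NL)^{-1/2}+L^{-1})$, with constants depending on the model. Their stated aim is broader: a robust method for any TPP model, including nonparametric and neural ones.

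We ask what guarantee is possible in that generality. Experience with independent data suggests an error proportional to the amount of contamination. This is false. With $\eps$ outliers per unit time, the correct order is
\[
\eps^{2/3}\log^{1/3}(1/\eps).
\]
The loss comes from editing the past in view of the future. A few such edits can make pure noise look predictable.

Our estimator compares candidate intensities through weighted martingale residuals, and asks that the residuals remain small when a few events are removed. It combines familiar devices: clipped likelihood ratios \cite{Huber}, minimum distance selection \cite{Yat,DL,MS}, resilience to deletions \cite{SCV}, and Lepski-type tuning \cite{GL}. Test-based estimation of intensities appears in \cite{BB}. The difference here is that the weights are computed from a corrupted history, so the residuals are no longer martingales. Our lower bound uses the fact, familiar from syndrome coding in steganography \cite{FS}, that one edit can steer many parities. Its main task is to reproduce the law of a stable Hawkes process, at a cost that is sharp down to the logarithm.

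The contributions are as follows.
(a) We prove a global, finite-sample oracle inequality for every working model of bounded influence.
(b) We prove a matching lower bound within univariate, time-homogeneous nonlinear Hawkes processes.
(c) We show that the exponent is $1$ for causal contamination, but remains $2/3$ for randomly located windows of the kind used in \cite{ZFY}.
(d) We obtain the sharp order of separation needed for clustering, and a sharp comparison between the synchronous and the optimal coupling of two point processes.
Table~\ref{tab} lists the results.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Scope & Result & Explanation\\
\midrule
Arbitrary outliers & Theorem \ref{thm:up} & error $\eps^{2/3}\log^{1/3}(1/\eps)$, with $\eps$ unknown\\
No subset search & Theorem \ref{thm:plain} & same error on a time grid; error $\eps$ for causal outliers\\
Optimality & Theorem \ref{thm:low} & matching lower bound for Hawkes processes\\
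Random windows & Theorem \ref{thm:win} & error $\eta^{2/3}$, up to a logarithm\\
Prediction, clustering & Theorem \ref{thm:pred} & the same rate on new streams\\
\bottomrule
\end{tabular}
\caption{Overview of the results.}\label{tab}
\end{table}

Section~\ref{sec:pre} sets up the problem, Section~\ref{sec:method} defines the estimators, and Section~\ref{sec:theory} states the results. Section~\ref{sec:con} concludes. All proofs are in the supplement.

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive universal constants whose values may change. Set operations on event streams count multiplicities. Thus $|x\triangle y|$ is the number of insertions and deletions needed to turn $x$ into $y$. ``Lipschitz'' for a function of a stream refers to this distance.

\section{Preliminary}\label{sec:pre}

\subsection{Data Description}

An event is a pair $z=(t,e)\in(0,T]\times[p]$ of a time and a type, where $T\ge1$. Integration $dz$ means integration over time and summation over types. A \emph{stream} $x$ is a finite multiset of events. An intensity \emph{rule} is a measurable function $\lambda(z,x)\ge0$ that depends on $x$ only through the events strictly before time $t$. For example, with $p=1$, a nonlinear Hawkes process \cite{BM} has the rule
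\begin{equation}\label{eq:hawkes}
\lambda(t,x)=\Phi\Big(\sum_{s\in x,\ s<t}h(t-s)\Big).
\end{equation}
The clean stream $X$ has conditional intensity $\lambda^*(z,X)$ for an unknown rule $\lambda^*$. Several independent streams are covered by placing them end to end, and $T$ is then the total observation time.

\subsection{Event Outliers}

We observe a stream $Y$ in place of $X$. The commissions are $Y\setminus X$ and the omissions are $X\setminus Y$. We call $Y$ an \emph{$\eps$-contamination} of $X$ if
\[
|X\triangle Y|\le\eps T,\qquad \eps\in[0,1].
\]
The adversary may use all of $X$, as happens when a log is altered after it is recorded. We call the contamination \emph{causal} if $X$ and $Y$ are adapted to a filtration in which $X$ still has intensity $\lambda^*(z,X)$.

\subsection{Learning and Clustering Problems}

The distance between two rules along a stream $x$ is
\[
d_x(\lambda,\lambda')=\frac1T\int|\lambda(z,x)-\lambda'(z,x)|\,dz .
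\]
In the learning problem we use $Y$ to find a rule $\hat\lambda$ with small loss $d_X(\hat\lambda,\lambda^*)$ along the clean stream. In the clustering problem we observe many contaminated streams and must decide which of them share a rule.

\subsection{Challenges}

The following heuristic explains the rate. Suppose that two rules differ by about $\delta$. A test between them weights the residual $dX-\lambda\,dz$ by the sign of their difference. If one event can change the intensity by $\Gamma$ in total, it can reverse this sign for a time $k\approx\Gamma/\delta$. The residual over that time has size $\sqrt k$. An adversary who sees the future picks the best $\eps$-fraction of edits and gains about $\sqrt{k\log(1/\eps)}$ from each. The test fails when
\[
\delta\approx\eps\sqrt{(\Gamma/\delta)\log(1/\eps)},
\]
which is the announced rate.

Two obstacles separate this from a proof. First, an inserted event has a real-valued time stamp, which can encode unlimited information about the future. No union bound over all edits is available. Second, fooling one test proves no lower bound. The edited stream must be indistinguishable from a true sample of the other process.

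\section{Weighted Residual Approach}\label{sec:method}

\subsection{Framework}

We say that a rule has \emph{influence at most $\Gamma$} if
\begin{equation}\label{eq:infl}
\int|\lambda(z,x)-\lambda(z,y)|\,dz\le\Gamma\,|x\triangle y|\qquad\text{for all streams }x,y.
\end{equation}
For \eqref{eq:hawkes} one can take $\Gamma=\mathrm{Lip}(\Phi)\|h\|_1$, and $\Gamma<1$ is the stability condition of \cite{BM}. The working model $\M$ is a finite set of rules of influence at most $\Gamma$. Define
\begin{equation}\label{eq:rho}
\rho(\eps)=\big(\Gamma\eps^2\log(e/\eps)\big)^{1/3}+(1+\Gamma)\,\eps\log(e/\eps),\qquad\rho(0)=0.
\end{equation}
This function is continuous and strictly increasing on $[0,1]$, and $\rho(1)\ge1$. For fixed $\Gamma>0$ the first term dominates as $\eps\to0$.

\subsection{Weight Function}

Let $\chi(v)=\max\{-1,\min\{1,v\}\}$. For two rules and a level $\delta>0$, define
\[
\psi^\delta_{\lambda,\lambda'}(z,x)=\chi\left(\frac1\delta\cdot\frac{\lambda'(z,x)-\lambda(z,x)}{\lambda'(z,x)+\lambda(z,x)}\right),\qquad 0/0:=0 .
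\]
The \emph{residual score} of $\lambda$ on a stream $x$ is
\[
\R_\delta(\lambda,x)=\max_{\lambda'\in\M}\frac1T\left|\sum_{z\in x}\psi^\delta_{\lambda,\lambda'}(z,x)-\int\psi^\delta_{\lambda,\lambda'}(z,x)\,\lambda(z,x)\,dz\right| .
\]

\begin{lemma}\label{lem:weight}
Let $\lambda,\lambda'\in\M$ and $\psi=\psi^\delta_{\lambda,\lambda'}$. For all streams $x,y$,
\begin{align}
d_x(\lambda,\lambda')&\le \R_\delta(\lambda,x)+\R_\delta(\lambda',x)+2\delta,\label{eq:w1}\\
\int|\psi(z,x)-\psi(z,y)|\,\lambda(z,x)\,dz&\le 4\Gamma|x\triangle y|/\delta.\label{eq:w2}
\end{align}
\end{lemma}

By \eqref{eq:w1}, two rules with small scores on a common stream are close. By \eqref{eq:w2}, a larger $\delta$ makes the weights harder to manipulate.

\subsection{Computation}

The \emph{plain estimator} at level $\delta$ is
\[
\tilde\lambda_\delta\in\arg\min_{\lambda\in\M}\R_\delta(\lambda,Y).
\]
It requires one weighted residual for each pair of candidates.

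The \emph{trimmed estimator} also handles arbitrary time stamps and tunes its own level. Let $\mathcal G=\{i/\sqrt T: i\in\mathbb N,\ 1\le i\le\sqrt T\}$ and $m_\delta=T\rho^{-1}(\delta)$. For $\lambda\in\M$, $\delta\in\mathcal G$ and $Z\subset Y$ with $|Y\setminus Z|\le m_\delta$, put
\begin{equation}\label{eq:crit}
\mathrm{Crit}(\lambda,\delta,Z)=54\delta+\max_{\delta'\in\mathcal G,\ \delta'\ge\delta}\ \ \max_{Z'\subset Z,\ |Z\setminus Z'|\le m_{\delta'}}\big\{\R_{\delta'}(\lambda,Z')-24\delta'\big\}.
\end{equation}
Let $(\hat\lambda,\hat\delta,\hat Z)$ minimize \eqref{eq:crit}. The inner maximum includes $Z'=\hat Z\cap X$, which contains no commissions. The analysis therefore involves only subsets of the clean stream, and this removes the first obstacle above.

\section{Theoretical results}\label{sec:theory}

We use two assumptions.

\begin{assumption}\label{a1}
The true rule and all working rules satisfy $\sum_{e\in[p]}\lambda((t,e),x)\le1$ for all $t,x$.
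\end{assumption}

The value $1$ only fixes the unit of time. No lower bound on the intensity is needed.

\begin{assumption}\label{a2}
The model $\M$ is finite, and each of its rules has influence at most $\Gamma$.
\end{assumption}

The constant $\Gamma$ may exceed one. The true rule need not belong to $\M$ or have bounded influence. For $u\ge1$, write
\[
\zeta_u=\sqrt{(u+2\log|\M|)/T},\qquad \mathrm{opt}=\min_{\lambda\in\M}d_X(\lambda,\lambda^*).
\]

\begin{theorem}\label{thm:up}
Under Assumptions \ref{a1} and \ref{a2}, with probability at least $1-4e^{-u}$, simultaneously for all $\eps\in[0,1]$ and all $\eps$-contaminations $Y$ of $X$,
\[
d_X(\hat\lambda,\lambda^*)\le\underbrace{7\,\mathrm{opt}}_{\text{approximation}}+\underbrace{108\,\rho(\eps)}_{\text{contamination}}+\underbrace{120\,\zeta_u}_{\text{stochastic}} .
\]
\end{theorem}

The contamination term depends on the model only through $\Gamma$. In particular, it does not grow with the number of parameters, the length of the memory or the number of types.

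\begin{remark}
An infinite model is handled by a finite net for $\sup_xd_x$. If it has a $T^{-1/2}$-net of size $T^{O(H)}$, the stochastic term is $O(\sqrt{(H\log T+u)/T})$. Also, Theorems \ref{thm:up} and \ref{thm:plain} use Assumption~\ref{a1} only through $\int\lambda(z,x)\,dz\le T$. They therefore apply to unbounded rules, such as linear Hawkes rules, that are switched off when their compensator reaches $T$. Switching off at most doubles the influence.
\end{remark}

The subset search is often unnecessary. Fix a grid of $G$ times in $(0,T]$ that includes $T$, and let $\lceil x\rceil$ be $x$ with every time stamp rounded up to the grid. We say that $\M$ \emph{uses this grid} if $\lambda(z,x)=\lambda(z,\lceil x\rceil)$ for all $\lambda\in\M$.

\begin{theorem}\label{thm:plain}
Let Assumptions \ref{a1} and \ref{a2} hold, fix $\eps\in(0,1]$ and $\alpha\ge0$, and let $Y$ be an $\eps$-contamination of $X$. Each of the following bounds holds with probability at least $1-5e^{-u}$.
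\begin{itemize}
\item[(a)] If $Y\subset X$, or if $\M$ uses a grid with $pG\le T\eps^{-\alpha}$, then
\[d_X(\tilde\lambda_{\rho(\eps)},\lambda^*)\le7\,\mathrm{opt}+C(1+\alpha)\rho(\eps)+12\zeta_u.\]
\item[(b)] If the contamination is causal, or if the rules in $\M$ do not depend on the history, then
\[d_X(\tilde\lambda_{\eps},\lambda^*)\le3\,\mathrm{opt}+4(1+\Gamma)\eps+4\zeta_u.\]
\end{itemize}
\end{theorem}

The order $\eps$ in (b) is optimal, since independent thinning turns a Poisson process of rate $(1+\eps)/2$ into one of rate $1/2$. The next theorem shows that $\rho(\eps)$ is optimal in general.

\begin{theorem}\label{thm:low}
Let $p=1$, $0<\Gamma\le1/2$ and $0<\eps\le\eps_0(\Gamma)$. Let $\lambda_0\equiv1/2$. There is a Hawkes rule $\lambda_1$ of the form \eqref{eq:hawkes}, not depending on $T$, with a $1$-Lipschitz link $\Phi:\mathbb R\to[1/4,3/4]$ and a compactly supported kernel $h\ge0$ with $\|h\|_1=\Gamma$, such that:
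\begin{itemize}
\item[(a)] $|\lambda_1(t,x)-1/2|=\delta$ for all $t,x$, where $\delta\ge c\rho(\eps)$;
\item[(b)] the streams $X_0,X_1$ with these rules can be coupled so that $\PP(|X_0\triangle X_1|\le\eps T)\to1$ as $T\to\infty$.
\end{itemize}
Consequently, there is an $\eps$-contamination mechanism using only omissions, and another using only commissions, under which every estimator $\hat f(t)=\hat f(t;Y)$ of the clean intensity satisfies
\[
\max_{i\in\{0,1\}}\PP_i\left(\frac1T\int_0^T|\hat f(t)-\lambda_i(t,X_i)|\,dt\ge\frac\delta2\right)\ge\frac12-o(1).
\]
\end{theorem}

For any estimated rule of influence at most $\Gamma$, the path $\hat f=\hat\lambda(\cdot,Y)$ has loss within $\Gamma\eps$ of $d_X(\hat\lambda,\lambda^*)$. Theorems \ref{thm:up} and \ref{thm:low} therefore match. For $0<\Gamma\le1/2$ and small $\eps$, the optimal contamination error is
\[
\Theta\big(\Gamma^{1/3}\eps^{2/3}\log^{1/3}(1/\eps)\big),
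\]
with universal constants. The classes grow with $\Gamma$, so the order in $\eps$ is the same for every fixed $\Gamma>0$.

We next consider an adversary who cannot choose where to act. In the \emph{random window model}, $T$ is an integer and each window $(j-1,j]$ is marked with probability $\eta$, independently of the other windows and of $X$. The adversary may rewrite the marked windows, with no limit on the number of inserted events. This is a version of the mechanism in \cite{ZFY} with windows of unit length.

\begin{theorem}\label{thm:win}
Consider the random window model with $0<\Gamma\le1/2$ and $0<\eta\le\eta_0(\Gamma)$.
\begin{itemize}
\item[(a)] Let Assumptions \ref{a1} and \ref{a2} hold. Empty every window of $Y$ that has more than $\lceil\log(1/\eta)\rceil+2$ events, and then compute $\hat\lambda$. With probability at least $1-4e^{-u}-o(1)$ as $T\to\infty$,
\[d_X(\hat\lambda,\lambda^*)\le7\,\mathrm{opt}+C\Gamma^{1/3}\eta^{2/3}\log(1/\eta)+120\zeta_u.\]
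\item[(b)] There are two rules satisfying Assumptions \ref{a1} and \ref{a2}, and an adversary, such that for all large $T$ every estimator $\hat f$ has $\E\,T^{-1}\int|\hat f(t)-\lambda^*(t,X)|\,dt\ge c\,\Gamma^{1/3}\eta^{2/3}$ under one of them.
\end{itemize}
\end{theorem}

Thus no method can extend the linear dependence on $\eta$ in \cite{ZFY} uniformly to general working models. This does not conflict with linear rates for a fixed parametric model.

Finally we turn to new streams. Let $\Pi$ be a unit-rate Poisson process on $(0,T]\times[p]\times[0,1]$. A stream $X^\lambda$ with rule $\lambda$ is built by visiting the points $(z,y)$ of $\Pi$ in time order and keeping $z$ when $y\le\lambda(z,X^\lambda)$ \cite{BM}. Using one $\Pi$ for all rules gives the \emph{synchronous coupling} and the pseudometric
\[
\D(\lambda,\lambda')=\E|X^\lambda\triangle X^{\lambda'}|/T .
\]
For a fixed rule $\lambda$, let $\bar d(\lambda)=\E\,d_X(\lambda,\lambda^*)$ be its prediction error on a new clean stream.

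\begin{theorem}\label{thm:pred}
Let Assumptions \ref{a1} and \ref{a2} hold with $\Gamma<1$, and let $\lambda^*$ also have influence at most $\Gamma$. With probability at least $1-6e^{-u}$, for all $\eps$ and all $\eps$-contaminations,
\[
(1-\Gamma)\,\D(\hat\lambda,\lambda^*)\le\bar d(\hat\lambda)\le7\min_{\lambda\in\M}\bar d(\lambda)+108\rho(\eps)+\frac{C\zeta_u}{1-\Gamma}.
\]
\end{theorem}

\begin{corollary}\label{cor:cl}
Let Assumptions \ref{a1} and \ref{a2} hold with $\Gamma<1$. Suppose each of $N$ streams follows one of several unknown class rules in $\M$ and is then $\eps$-contaminated. Suppose distinct classes are at $\D$-distance at least
\[
\Delta\ge C(1-\Gamma)^{-2}\big(\rho(\eps)+\zeta_{u+\log N}\big).
\]
Compute $\hat\lambda_n$ from stream $n$, and group $n$ with $n'$ when $\D(\hat\lambda_n,\hat\lambda_{n'})<\Delta/2$. This recovers the classes exactly with probability at least $1-6e^{-u}$.
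\end{corollary}

The two classes in Theorem~\ref{thm:low} have $\D(\lambda_0,\lambda_1)=\delta\ge c\rho(\eps)$, yet their contaminated laws merge in total variation. Hence $\rho(\eps)$ is also the order of the clustering threshold.

\begin{corollary}\label{cor:tr}
Let $\lambda,\lambda'$ satisfy Assumption~\ref{a1} and have influence at most $\Gamma<1$. If some coupling of their streams has $\E|X\triangle X'|\le\eps T$, where $0<\eps\le1$, then
$\D(\lambda,\lambda')\le C(1-\Gamma)^{-2}(\rho(\eps)+T^{-1/2})$.
\end{corollary}

This compares the synchronous coupling with the point process analogue of Ornstein's $\bar d$-distance. For stochastically ordered binary chains, a step-by-step coupling is known to be optimal \cite{GGP}. Theorem~\ref{thm:low} shows that in general the loss from $\eps$ to $\rho(\eps)$ does occur.

\section{Conclusion}\label{sec:con}

Every TPP model of bounded influence can be learned robustly under commission and omission outliers. The optimal error is of order $\eps^{2/3}\log^{1/3}(1/\eps)$, and the excess over $\eps$ is due entirely to outliers that depend on the future.

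Three questions remain. Our estimators enumerate the model, and an efficient version for large parametric families is not provided here. The Hawkes link in Theorem~\ref{thm:low} oscillates and depends on $\eps$, so we have not determined the rate for a fixed monotone link with an unrestricted kernel. The bounds for random windows differ by a logarithmic factor.

\begin{thebibliography}{99}\small
\bibitem{AG} R. Assun\c{c}\~ao and P. Guttorp. Robustness for inhomogeneous Poisson point processes. \emph{Ann. Inst. Statist. Math.}, 1999.
\bibitem{BB} Y. Baraud and L. Birg\'e. Estimating the intensity of a random measure by histogram type estimators. \emph{Probab. Theory Related Fields}, 2009.
\bibitem{BCMS} A. Bonnet, F. Cheysson, M. Martinez Herrera and M. Sangnier. Spectral analysis for noisy Hawkes processes inference. Preprint, 2024.
\bibitem{BM} P. Br\'emaud and L. Massouli\'e. Stability of nonlinear Hawkes processes. \emph{Ann. Probab.}, 1996.
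\bibitem{DL} L. Devroye and G. Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem{ET} P. Erd\H{o}s and P. Tur\'an. On a problem of Sidon in additive number theory, and on some related problems. \emph{J. London Math. Soc.}, 1941.
\bibitem{FS} J. Fridrich and D. Soukal. Matrix embedding for large payloads. \emph{IEEE Trans. Inf. Forensics Secur.}, 2006.
\bibitem{GGP} A. Galves, N. L. Garcia and C. Prieur. Perfect simulation of a coupling achieving the $\bar d$-distance between ordered pairs of binary chains of infinite order. arXiv:0907.1113.
\bibitem{GL} A. Goldenshluger and O. Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{Ann. Statist.}, 2011.
\bibitem{Huber} P. J. Huber. A robust version of the probability ratio test. \emph{Ann. Math. Statist.}, 1965.
\bibitem{LP} G. Last and M. D. Penrose. Martingale representation for Poisson processes with applications to minimal variance hedging. arXiv:1001.3972.
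\bibitem{LH} S. Liu and M. Hauskrecht. Event outlier detection in continuous time. \emph{ICML}, 2021.
\bibitem{MS} S. Mahalanabis and D. \v{S}tefankovi\v{c}. Density estimation in linear time. \emph{COLT}, 2008.
\bibitem{Marton} K. Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory}, 1986.
\bibitem{SCV} J. Steinhardt, M. Charikar and G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. \emph{ITCS}, 2018.
\bibitem{Vil} C. Villani. \emph{Topics in Optimal Transportation}. AMS, 2003.
\bibitem{Yat} Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.}, 1985.
\bibitem{ZITAD} P. Zhang, R. Iyer, A. Tendulkar, G. Aggarwal and A. De. Learning to select exogenous events for marked temporal point process. \emph{NeurIPS}, 2021.
\bibitem{ZFY24} Y. Zhang, G. Fang and W. Yu. On robust clustering of temporal point process. Preprint, 2024.
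\bibitem{ZFY} Y. Zhang, G. Fang and W. Yu. Learning under commission and omission event outliers. arXiv:2501.13599, 2025.
\end{thebibliography}

\clearpage
\appendix
\begin{center}\Large Supplementary Material\end{center}

Sections \ref{s:up}--\ref{s:pred} prove the theorems. Section~\ref{s:lem} proves the supporting lemmas.

\section{Proof of Theorems \ref{thm:up} and \ref{thm:plain}}\label{s:up}

Write $\zeta=\zeta_u$, $d_\lambda=d_X(\lambda,\lambda^*)$ and $M(dz)=X(dz)-\lambda^*(z,X)\,dz$. Let $\bar\lambda$ attain $\mathrm{opt}$. The loss is at most $2$, so we may assume $\zeta\le1/2$. Then $T\ge4u\ge4$. We use a standard exponential inequality.

\begin{lemma}\label{lem:exp}
If $H$ is predictable, and $a,y>0$ are constants with $a|H|\le1$, then
\[
\PP\Big(\Big|\int H\,dM\Big|>a\int H^2\lambda^*(z,X)\,dz+\frac ya\Big)\le2e^{-y}.
\]
\end{lemma}

For any weight $\psi=\psi^\delta_{\lambda,\lambda'}$ and any stream $x$, the bounds $|\psi|\le1$ and \eqref{eq:infl} give, path by path,
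\begin{equation}\label{eq:dec}
\Big|\sum_{z\in x}\psi(z,x)-\int\psi(z,x)\lambda(z,x)\,dz\Big|\le\Big|\int\psi(z,x)\,M(dz)\Big|+(1+\Gamma)|x\triangle X|+Td_\lambda .
\end{equation}
The main step controls the right side for all large subsets of $X$ at once.

\begin{lemma}\label{lem:del}
With probability at least $1-4e^{-u}$, for all $\lambda\in\M$, $\delta\in\mathcal G$ and $Z\subset X$ with $|X\setminus Z|\le2m_\delta$,
\[
\R_\delta(\lambda,Z)\le3d_\lambda+24\delta+6\zeta .
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:del}.}
Since $\E e^{|X|}\le e^{(e-1)T}$, we have $|X|\le4T$ except with probability $e^{-2T}\le e^{-u}$.

Fix $\lambda,\lambda'$ and $\delta=i/\sqrt T$. Put $\psi=\psi^\delta_{\lambda,\lambda'}$ and
\[
\eps=\rho^{-1}(\delta),\qquad m=\eps T,\qquad \ell=\log(e/\eps),\qquad\omega=\sqrt{\zeta^2+i/T}\le\min\{1,\zeta+\delta\}.
\]
By \eqref{eq:rho}, $\Gamma\eps^2\ell\le\delta^3$ and $(1+\Gamma)\eps\ell\le\delta$. Lemma~\ref{lem:exp} with $a=\omega$ shows that, except with probability $2e^{-T\omega^2}$,
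\begin{equation}\label{eq:base}
\Big|\int\psi(z,X)\,M(dz)\Big|\le2T\omega .
\end{equation}

For a deterministic set $I$ of positive integers, let $X^I$ be $X$ without the events whose ranks in time order lie in $I$. The part of $X^I$ before time $t$ is determined by the part of $X$ before $t$. Hence
\[
H_I(z)=\psi(z,X^I)-\psi(z,X)
\]
is predictable, and $|H_I|\le2$. On the event $|X|\le4T$, each $Z$ in the statement equals $X^I$ for some $I\subset[\lfloor4T\rfloor]$ with $|I|\le2m$. The number of these sets is at most
\[
(\eps/2)^{-2m}(1+\eps/2)^{4T}\le(2e/\eps)^{2m}\le e^{4m\ell}.
\]
Let $V_I=\int H_I^2\lambda^*(z,X)\,dz$. Then $V_I\le4T$. Also $H_I^2\lambda^*\le2|H_I|\lambda+4|\lambda^*-\lambda|$ along $X$, so \eqref{eq:w2} gives
\[
V_I\le16\Gamma m/\delta+4Td_\lambda .
\]
Apply Lemma~\ref{lem:exp} with $y=4m\ell+T\omega^2$ and $a=\max\{a_1,\omega/2\}$, where $a_1=\eps\ell/(2\delta)\le1/2$. Except with probability $2e^{-T\omega^2}$, all these $I$ satisfy
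\begin{align}
\Big|\int H_I\,dM\Big|&\le a_1\Big(\frac{16\Gamma m}\delta+4Td_\lambda\Big)+\frac\omega2\cdot4T+\frac{4m\ell}{a_1}+\frac{T\omega^2}{\omega/2}\nonumber\\
&\le T(16\delta+2d_\lambda+4\omega).\label{eq:inc}
\end{align}
Insert \eqref{eq:base} and \eqref{eq:inc} into \eqref{eq:dec}, and use $2(1+\Gamma)m\le2T\delta$. The result is at most $T(3d_\lambda+18\delta+6\omega)\le T(3d_\lambda+24\delta+6\zeta)$. As $T\omega^2=u+2\log|\M|+i$, the total failure probability over $\lambda,\lambda',i$ is at most $e^{-u}+4e^{-u}\sum_{i\ge1}e^{-i}\le4e^{-u}$. \qed

\noindent\textbf{Proof of Theorem \ref{thm:up}.}
Work on the event of Lemma~\ref{lem:del}, which involves only $X$. Let $Y$ be any $\eps$-contamination. We may assume $\rho(\eps)\le1/2$. Then there is a $\delta_*\in\mathcal G$ with $\rho(\eps)\le\delta_*\le\rho(\eps)+\zeta$, and $\eps T\le m_{\delta_*}$. Put $B=3\,\mathrm{opt}+6\zeta$.

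The triple $(\bar\lambda,\delta_*,X\cap Y)$ is feasible. Every $Z'$ in its inner maximum is a subset of $X$ with $|X\setminus Z'|\le\eps T+m_{\delta'}\le2m_{\delta'}$. Therefore
\[
\mathrm{Crit}(\hat\lambda,\hat\delta,\hat Z)\le\mathrm{Crit}(\bar\lambda,\delta_*,X\cap Y)\le54\delta_*+B .
\]
Now take $\delta'=\max\{\hat\delta,\delta_*\}$ and $Z'=\hat Z\cap X$. Then
\[
|\hat Z\setminus Z'|\le|Y\setminus X|\le m_{\delta'},\qquad|X\setminus Z'|\le|X\setminus Y|+|Y\setminus\hat Z|\le2m_{\delta'} .
\]
The definition \eqref{eq:crit} and Lemma~\ref{lem:del} give, respectively,
\[
\R_{\delta'}(\hat\lambda,Z')\le B+24\delta'+54(\delta_*-\hat\delta),\qquad\R_{\delta'}(\bar\lambda,Z')\le B+24\delta'.
\]
By \eqref{eq:infl}, $d_X(\hat\lambda,\bar\lambda)\le d_{Z'}(\hat\lambda,\bar\lambda)+4\Gamma m_{\delta'}/T\le d_{Z'}(\hat\lambda,\bar\lambda)+4\delta'$. With \eqref{eq:w1} we obtain
\[
d_X(\hat\lambda,\bar\lambda)\le2B+54(\delta'+\delta_*-\hat\delta)\le2B+108\delta_* .
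\]
Adding $d_X(\bar\lambda,\lambda^*)=\mathrm{opt}$ completes the proof. \qed

\noindent\textbf{Proof of Theorem \ref{thm:plain}.}
By \eqref{eq:w1}, \eqref{eq:infl} and the definition of $\tilde\lambda_\delta$,
\begin{equation}\label{eq:plain}
d_X(\tilde\lambda_\delta,\lambda^*)\le\mathrm{opt}+2\R_\delta(\bar\lambda,Y)+2\delta+2\Gamma\eps .
\end{equation}

(a) If $Y\subset X$, run the proof of Lemma~\ref{lem:del} at the single level $\delta=\rho(\eps)$, with $\omega=\zeta$. It gives $\R_\delta(\bar\lambda,Y)\le3\,\mathrm{opt}+18\delta+6\zeta$, with failure probability at most $5e^{-u}$.

If $\M$ uses a grid, then $\psi(\cdot,Y)=\psi(\cdot,X^I+J)$, where $J$ is a multiset of grid events and $|I|+|J|\le m=\eps T$. For deterministic $I,J$ this function is predictable, and its difference from $\psi(\cdot,X)$ obeys the same variance bounds as $H_I$. With $v=\eps^{1+\alpha}/2$, the number of choices of $J$ is at most
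\[
v^{-m}(1-v)^{-pG}\le v^{-m}e^{m}\le e^{2(1+\alpha)m\ell}.
\]
So we add $2(1+\alpha)m\ell$ to $y$, which adds $4(1+\alpha)T\delta$ to \eqref{eq:inc}. In both cases \eqref{eq:plain} gives the claim.

(b) Here $\psi(z,Y)$ is itself predictable. Lemma~\ref{lem:exp} with $a=\zeta$ and $y=T\zeta^2$, a union bound over pairs, and \eqref{eq:dec} give $\R_\eps(\bar\lambda,Y)\le\mathrm{opt}+(1+\Gamma)\eps+2\zeta$. Insert this into \eqref{eq:plain}. \qed

\section{Proof of Theorem \ref{thm:low}}\label{s:low}

The rule $\lambda_1$ will depend on the parity of the number of events at a sparse set of lags. We first cut the process into independent blocks. Within a block, we reduce the coupling problem to one on a discrete cube, whose coordinates are the parities of short time intervals. Lemma~\ref{lem:parity} shows that changing such a parity costs a bounded number of edits. Lemma~\ref{lem:cube} solves the problem on the cube and produces the logarithm.

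For laws $P,Q$ of streams on a bounded interval, let $W(P,Q)$ be the minimum of $\E|X\triangle X'|$ over couplings. The cost is a lower semicontinuous metric. By Kantorovich--Rubinstein duality \cite[Theorem 1.14]{Vil}, $W(P,Q)$ is the supremum of $\E_PG-\E_QG$ over measurable $1$-Lipschitz $G$. We also use the Poisson Poincar\'e inequality in the following form, which follows from \cite[Theorem 1.1]{LP}: if $G$ is $1$-Lipschitz and $X$ is Poisson, then $\mathrm{Var}\,G(X)\le\E|X|$.

\begin{lemma}\label{lem:parity}
Let $X$ be Poisson of rate $1/2$ on an interval of length $r\ge1$, and let $\sigma=(-1)^{|X|}$. For every $1$-Lipschitz $G$, we have $|\E[G\mid\sigma=1]-\E[G\mid\sigma=-1]|\le3$.
\end{lemma}

Let $r\ge3$ be an integer, $q=2r^3$, and
\[
A=\{l+2rl^2:0\le l<r\}\subset\{0,\dots,q-1\}.
\]
A sum of two elements determines $l+l'$ and $l^2+l'^2$, and hence the pair $\{l,l'\}$. So $A$ is a Sidon set, in the manner of \cite{ET}: two distinct translates of $A$ share at most one point, and likewise for $-A$. For $n>q$ and $\sigma\in\{\pm1\}^n$, define
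\[
\mathcal C=\{q+1,\dots,n\},\qquad\kappa_i=\prod_{a\in A}\sigma_{i-a}\quad(i\in\mathcal C),\qquad\mathcal N_j=(j+A)\cap\mathcal C\quad(j\in[n]).
\]
Flipping $\sigma_j$ flips exactly the $\kappa_i$ with $i\in\mathcal N_j$. The sets $i-A$ have distinct maxima, so the $\kappa_i$ are independent uniform signs when $\sigma$ is uniform.

\begin{lemma}\label{lem:cube}
Let $\sigma$ be uniform, and let $g(\sigma)$ change by at most $1$ when one coordinate is flipped. For $\beta\in[-1,1]^{\mathcal C}$ put
\[
s_j^2=\max\Big\{\max_{i\in\mathcal N_j}\beta_i^2,\ \frac1{\log r}\sum_{i\in\mathcal N_j}\beta_i^2\Big\},
\]
with $s_j\ge0$, and $s_j=0$ if $\mathcal N_j$ is empty. Then
\[
\Big|\E\Big[g\cdot\Big(\prod_{i\in\mathcal C}(1+\beta_i\kappa_i)-1\Big)\Big]\Big|\le\frac1r\Big(n\sum_{j=1}^ns_j^2\Big)^{1/2}+\sqrt n\,\|\beta\|_2^2 .
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:cube}.}
The Walsh coefficients of $g$ satisfy
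\begin{equation}\label{eq:walsh}
\sum_{F\subset[n]}|F|\,\hat g(F)^2=\frac14\sum_j\E\big(g(\sigma)-g(\sigma^{(j)})\big)^2\le\frac n4,
\end{equation}
where $\sigma^{(j)}$ is $\sigma$ with coordinate $j$ flipped.

Suppose first that $\|\beta\|_2>1$. Under the density $\prod(1+\beta_i\kappa_i)$, the $\kappa_i$ are independent with means $\beta_i$. Its relative entropy $\mathrm{KL}$ from the uniform law is therefore at most $\|\beta\|_2^2$. Marton's inequality \cite{Marton} bounds the Hamming transport distance from a product law on $n$ coordinates by $\sqrt{n\,\mathrm{KL}/2}$. This is at most $\sqrt n\|\beta\|_2^2$, as required.

Now let $\|\beta\|_2\le1$. The terms of degree at least two in $\beta$ have squared $L^2$ norm at most $e^{\|\beta\|_2^2}-1-\|\beta\|_2^2\le\|\beta\|_2^4$. They have mean zero, so by \eqref{eq:walsh} they contribute at most $\sqrt n\|\beta\|_2^2$.

It remains to treat the linear term. For each $j$ with $s_j>0$ define
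\[
\phi_j=\frac12\prod_{i\in\mathcal N_j}\Big(1+\frac{\beta_i\kappa_i}{s_j}\Big)-\frac12\prod_{i\in\mathcal N_j}\Big(1-\frac{\beta_i\kappa_i}{s_j}\Big)=\frac1{s_j}\sum_{i\in\mathcal N_j}\beta_i\kappa_i+e_j .
\]
Set $\phi_j=e_j=0$ if $s_j=0$. Both products are nonnegative with mean one, so $\E|\phi_j|\le1$. Flipping $\sigma_j$ changes the sign of $\phi_j$. Hence $|\E[g\phi_j]|\le1/2$.

The remainder $e_j$ is a combination of the characters $\prod_{i\in S}\kappa_i$ with $S\subset\mathcal N_j$ and $|S|\ge3$. It satisfies
\[
\E e_j^2\le\prod_{i\in\mathcal N_j}(1+\beta_i^2/s_j^2)\le e^{\log r}=r .
\]
By the Sidon property, each such $S$ lies in only one $\mathcal N_j$, so the $e_j$ are orthogonal. By the same property, the sets $(i-A)\setminus\{j\}$, $i\in S$, are disjoint. Thus each of these characters has degree at least $3(r-1)\ge r$ in $\sigma$. Cauchy--Schwarz and \eqref{eq:walsh} give
\[
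\Big|\E\Big[g\sum_js_je_j\Big]\Big|\le\Big(\frac n{4r}\Big)^{1/2}\Big(r\sum_js_j^2\Big)^{1/2}=\frac12\Big(n\sum_js_j^2\Big)^{1/2}.
\]
Each $i\in\mathcal C$ lies in exactly $r$ of the sets $\mathcal N_j$, so $\sum_i\beta_i\kappa_i=r^{-1}\sum_js_j(\phi_j-e_j)$. The claim follows from $\sum_js_j\le(n\sum_js_j^2)^{1/2}$. \qed

\noindent\textbf{Proof of Theorem \ref{thm:low}.}
\emph{Step 1: the Hawkes rule.} Take $r\ge r_0(\Gamma)$ large and set
\[
b=r^{11},\qquad n=r^{10},\qquad\delta=\frac{\Gamma}{2rb}=\frac\Gamma2r^{-12},\qquad B=\bigcup_{a\in A}\big(ab,(a+1)b\big].
\]
Let $h=2\delta\mathbf 1_B$ and $\Phi(v)=1/2+\delta-\mathrm{dist}(v,4\delta\mathbb Z)$. Then $\|h\|_1=\Gamma$, the link is $1$-Lipschitz, and
\[
\lambda_1(t,x)=\tfrac12+\delta\,\xi(t,x),\qquad\xi(t,x)=(-1)^{\#\{s\in x:\ t-s\in B\}} .
\]

\emph{Step 2: independent blocks.} Divide time into blocks of length $nb$. Within a block, with time measured from its start, define the \emph{key zones} $J_i$ and the \emph{data cells} $I_i$ by
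\[
J_i=\big((i-1)b,\ (i-1)b+r\big],\qquad I_i=\big((i-1)b+r,\ ib\big],\qquad i\in[n].
\]
Call a time \emph{active} if it lies in a cell $I_i$ with $i\in\mathcal C$ of a complete block. Let $\lambda_2$ equal $\lambda_1$ at active times and $1/2$ elsewhere, and let $X_2$ be its stream. The inactive times have measure at most $T(r/b+q/n)+nb\le3Tr^{-7}+nb$.

Couple $X_1$ and $X_2$ synchronously. Their disagreements have intensity $|\lambda_1(t,X_1)-\lambda_2(t,X_2)|\le1$. By \eqref{eq:infl}, its integral is at most $\Gamma|X_1\triangle X_2|+\delta(3Tr^{-7}+nb)$. The compensated count has variance at most $T$. Since $\Gamma\le1/2$,
\begin{equation}\label{eq:cut}
|X_1\triangle X_2|/T\le6\delta r^{-7}+o_p(1)\qquad(T\to\infty).
\end{equation}
Because $B\subset(0,qb]$, the rule $\lambda_2$ looks only at the current block. So the complete blocks of $X_2$ are independent with a common law $P_2$, and the final incomplete block is an independent Poisson process. Let $P_0$ be the Poisson law of rate $1/2$ on one block. We will prove
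\begin{equation}\label{eq:block}
W(P_2,P_0)\le C\,nb\,\delta\,r^{-6}(\log r)^{-1/2}.
\end{equation}

\emph{Step 3: the likelihood of a block.} Let $\sigma_j=\pm1$ be the parity of the number of events in $J_j$. Let $V$ be the part of the stream outside the key zones. For $s\in J_j$ and $t\in I_i$ we have $(i-j)b<t-s<(i-j+1)b$, so $t-s\in B$ exactly when $i-j\in A$. Hence
\[
\xi(t,x)=\kappa_i\,\xi(t,V)\qquad(t\in I_i,\ i\in\mathcal C).
\]
It follows that $dP_2/dP_0=\prod_{i\in\mathcal C}L_i^{\kappa_i}$, where the superscript denotes a sign and
\[
L_i^{\pm}=\prod_{t\in V\cap I_i}\big(1\pm2\delta\xi(t,V)\big)\exp\Big(\mp\delta\int_{I_i}\xi(t,V)\,dt\Big).
\]
Put $U_i=(L_i^++L_i^-)/2$, $U=\prod_{i\in\mathcal C}U_i$ and $\beta_i=(L_i^+-L_i^-)/(L_i^++L_i^-)$. These depend only on $V$, and
\begin{equation}\label{eq:lik}
\frac{dP_2}{dP_0}=U\prod_{i\in\mathcal C}(1+\beta_i\kappa_i).
\end{equation}
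For fixed $\sigma$, this likelihood has mean one over the Poisson stream $V$. Thus the key zones have the same law under $P_2$ and $P_0$, and the $\sigma_j$ are independent with mean $e^{-r}$.

Let $P_0'$ and $P_2'$ be obtained by multiplying $P_0$ and $P_2$ by $\prod_j(1+\sigma_je^{-r})^{-1}$. These are probability laws under which $\sigma$ is exactly uniform, and $dP_2'/dP_0'$ is still \eqref{eq:lik}. The multiplier is $1+O(ne^{-r})$ uniformly. A $1$-Lipschitz $G$ with $G(\emptyset)=0$ satisfies $|G(x)|\le|x|$, so
\begin{equation}\label{eq:e1}
W(P_0,P_0')+W(P_2,P_2')\le C\,nb\cdot ne^{-r}.
\end{equation}
We pass from $P_0'$ to $P_2'$ through the law $Q=U\cdot P_0'$. By \eqref{eq:lik}, $V$ has the same law under $Q$ and $P_2'$.

\emph{Step 4: from $P_0'$ to $Q$.} Let $v=2\delta^2b$. Since $\xi^2=1$, each $(L_i^\pm)^2$ is $e^{v}$ times a likelihood ratio on $I_i$, and $L_i^+L_i^-$ is $e^{-v}$ times a likelihood ratio on $I_i$. Under $P_0'$, the conditional mean of $U_i^2$ given $V$ before $I_i$ is therefore $\cosh v$. As $nv^2\le1$,
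\[
\E_{P_0'}(U-1)^2=(\cosh v)^{n-q}-1\le nv^2 .
\]
Under $P_0'$, the stream $V$ is Poisson and independent of the key zones. For $1$-Lipschitz $G$, the function $\E_{P_0'}[G\mid V]$ is $1$-Lipschitz in $V$ and has variance at most $nb$. Cauchy--Schwarz gives
\begin{equation}\label{eq:e2}
W(P_0',Q)\le\sqrt{nb}\,\sqrt n\,v=2\,nb\,\delta^2\sqrt b .
\end{equation}

\emph{Step 5: from $Q$ to $P_2'$.} We first bound the moments of $\beta_i$. With $\gamma=\operatorname{artanh}(2\delta)=2\delta+O(\delta^3)$, we have $\beta_i=\tanh\Lambda_i$, where
\[
\Lambda_i=\gamma\sum_{t\in V\cap I_i}\xi(t,V)-\delta\int_{I_i}\xi(t,V)\,dt .
\]
Under $P_2'$, given the key zones, $V$ has intensity $1/2+\delta\kappa_i\xi(t,V)$ on $I_i$. If $M$ is the corresponding compensated process, then $\Lambda_i=\gamma\int_{I_i}\xi\,dM+O(\delta^2b)$. Lemma~\ref{lem:exp} with $a=b^{-1/2}$ gives $|\int_{I_i}\xi\,dM|\le\sqrt b\,(1+y)$ except with probability $2e^{-y}$. Writing $\theta=\delta\sqrt b\le1$, we conclude that $\E_Q\beta_i^4\le C\theta^4$. The quantities in Lemma~\ref{lem:cube} therefore satisfy
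\[
\E_Q\|\beta\|_2^2\le Cn\theta^2,\qquad\E_Qs_j^2\le\Big(\sum_{i\in\mathcal N_j}\E_Q\beta_i^4\Big)^{1/2}+\frac{Cr\theta^2}{\log r}\le\frac{Cr\theta^2}{\log r}.
\]

Let $G$ be $1$-Lipschitz. Under both $Q$ and $P_2'$, given $(V,\sigma)$, the key zones are independent Poisson processes conditioned on their parities. So $g_V(\sigma)=\E[G\mid V,\sigma]$ is the same under both laws. By Lemma~\ref{lem:parity}, it changes by at most $3$ when one $\sigma_j$ is flipped. Given $V$, the vector $\sigma$ is uniform under $Q$ and has density $\prod(1+\beta_i\kappa_i)$ under $P_2'$. Apply Lemma~\ref{lem:cube} to $g_V/3$, average over $V$, and use Jensen's inequality:
\begin{equation}\label{eq:e3}
W(Q,P_2')\le\frac{Cn\theta}{\sqrt{r\log r}}+Cn^{3/2}\theta^2=C\,nb\Big(\frac{\delta}{\sqrt{rb\log r}}+\sqrt n\,\delta^2\Big).
\end{equation}
Our parameters satisfy $\sqrt{rb}=r^6$, $\delta\sqrt b\le r^{-13/2}$ and $\delta\sqrt n\le r^{-7}$. Also $ne^{-r}\le\delta r^{-7}$ for $r\ge r_0(\Gamma)$. Adding \eqref{eq:e1}, \eqref{eq:e2} and \eqref{eq:e3} proves \eqref{eq:block}.

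\emph{Step 6: conclusion.} Couple the complete blocks of $X_2$ and $X_0$ optimally and independently, and let the final incomplete blocks agree. Glue this coupling to that of Step 2. By \eqref{eq:cut}, \eqref{eq:block} and the law of large numbers, there is a universal $C_1$ such that
\[
|X_0\triangle X_1|/T\le C_1\Gamma r^{-18}(\log r)^{-1/2}+o_p(1).
\]
Choose the least $r\ge3$ for which the first term is at most $\eps/2$. This gives (b). For $\eps\le\eps_0(\Gamma)$ we have $r\ge r_0(\Gamma)$, and minimality gives $\eps\le C\Gamma r^{-18}(\log r)^{-1/2}$. Also $\log r\ge c\log(e/\eps)$ for such $\eps$. Hence
\[
\delta^3=\Gamma^3r^{-36}/8\ge c\,\Gamma\eps^2\log(e/\eps).
\]
The first term of \eqref{eq:rho} dominates for small $\eps$, so (a) follows.

Given the clean stream $X_i$, the adversary draws $X_{1-i}$ from the coupling. If $|X_0\triangle X_1|\le\eps T$, it reports $X_0\cap X_1$ for omissions only, or $X_0\cup X_1$ for commissions only. Otherwise it reports $X_i$. Under the coupling, the reports for $i=0$ and $i=1$ coincide with probability $1-o(1)$. When they do, the two losses of $\hat f$ sum to at least $\delta$ by (a). \qed

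\section{Proof of Theorem \ref{thm:win}}\label{s:win}

(a) Let $q=\lceil\log(1/\eta)\rceil+2$, and let $Y'$ be the stream after the overfull windows are emptied. By Assumption~\ref{a1}, the window counts of $X$ are dominated by independent Poisson variables $N_j$ of mean one. Window $j$ contributes at most
\[
2q\,\mathbf 1\{j\text{ is marked}\}+N_j\mathbf 1\{N_j>q\}
\]
to $|X\triangle Y'|$. The last term has mean $\PP(N_j\ge q)\le e^{e-1-q}\le\eta$. By the law of large numbers, $|X\triangle Y'|\le C\eta\log(1/\eta)\,T$ with probability $1-o(1)$. Now apply Theorem~\ref{thm:up}.

(b) Let $\mu=\log2$, so that a unit window of a rate-$\mu$ Poisson process is empty with probability $1/2$. For a small universal $c_1>0$, put
\[
k=\lceil(\Gamma/\eta)^{2/3}\rceil,\qquad\delta=c_1\Gamma/k,\qquad\pi=1-(1-\eta)^k,\qquad\gamma=\operatorname{artanh}(\delta/\mu).
\]
For small $\eta$ we have $\eta k/2\le\pi\le1/8$ and $\delta\ge c_1\Gamma^{1/3}\eta^{2/3}/2$. Also $\delta\sqrt k\le c_1\eta k\le2c_1\pi$.

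Divide time into periods of length $2k$. In a given period, let $\sigma=\pm1$ be the parity of the number of nonempty windows in the first half. Let $V$ be the stream in the second half, with time measured from the midpoint. Put $\Lambda_t=\gamma|V\cap(0,t]|-\delta t$, and let $\tau$ be the first time at which $|\Lambda_t|\ge\pi/2$, capped at $k$. For $s\in\{+,-\}$, let $\lambda_s$ equal $\mu+s\sigma\delta$ during $(0,\tau]$ in the second half, and $\mu$ at all other times. One event affects only its own period, so the influence is at most $2\delta k\le\Gamma$.

Under either rule the periods are independent. For small $c_1$ we have $|\Lambda_\tau|\le\pi/2+\gamma\le\pi$. The martingale part of $\Lambda_\tau$ has variance at most $\gamma^2k$, and its drift is $O(\delta^2k)$. Hence $\E\Lambda_\tau^2\le C\delta^2k$ and $\PP(\tau<k)\le Cc_1^2\le1/4$.

The sign $\sigma$ is uniform, so $V$ has the same law under both rules. The log-likelihood ratio of $V$ for $s\sigma=1$ against $s\sigma=-1$ is $2\Lambda_\tau$. Therefore
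\[
\E_s[\sigma\mid V]=s\beta,\qquad\beta=\tanh\Lambda_\tau\in[-\pi,\pi].
\]
Given $(V,\sigma)$, the first half is a Poisson process conditioned on $\sigma$.

With probability $\pi$, independently of the stream, the first half contains a marked window. In that case the adversary draws a new sign $\sigma'$ with conditional mean $-s(1-\pi)\beta/\pi$. If $\sigma'\ne\sigma$, it changes the first marked window: a nonempty window is emptied, and an empty one is filled with a Poisson sample conditioned to be nonempty. This operation maps the Poisson law conditioned on $\sigma$ to the Poisson law conditioned on $-\sigma$. The reported sign has conditional mean $(1-\pi)s\beta-(1-\pi)s\beta=0$ given $V$. So the reported first half is exactly Poisson and independent of $V$. Thus $Y$ has the same law under both rules. If the last period is incomplete, the adversary first simulates the rest of it.

Couple the two experiments so that they report the same $Y$, and call their clean streams $X_+$ and $X_-$. In a complete period, with probability at least $1-2\pi-1/4\ge1/2$, neither stream is altered and $\tau=k$. In that case $\int|\lambda_+(t,X_+)-\lambda_-(t,X_-)|\,dt=2\delta k$ over the period. For $T\ge2k$, the two expected losses of $\hat f$ therefore sum to at least $\delta k\lfloor T/(2k)\rfloor/T\ge\delta/4$. \qed

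\section{Proof of Theorem \ref{thm:pred} and Its Corollaries}\label{s:pred}

\noindent\textbf{Proof of Theorem \ref{thm:pred}.}
Take $X=X^{\lambda^*}$ and fix $\lambda\in\M$. Under the synchronous coupling,
\[
T\,\D(\lambda,\lambda^*)=\E\int|\lambda(z,X^\lambda)-\lambda^*(z,X)|\,dz\le\Gamma T\,\D(\lambda,\lambda^*)+T\bar d(\lambda).
\]
This is the first inequality.

For the second we may assume $\zeta_u\le1/2$. The function $G(x)=Td_x(\lambda,\lambda^*)$ is $2$-Lipschitz. The Clark--Ocone formula \cite[Theorem 3.1]{LP} states that
\[
G(X)-\E G(X)=\int H(z,y)\,\big(\Pi(dz,dy)-dz\,dy\big),
\]
where, for $z=(t,e)$, $H(z,y)$ is the conditional mean of $G(X')-G(X)$ given $\Pi$ before time $t$, and $X'$ is built from $\Pi$ with the point $(z,y)$ added.

If $y>\lambda^*(z,X)$, then $X'=X$. Otherwise the two streams differ by one event at time $t$, and later disagreements have intensity $|\lambda^*(\cdot,X')-\lambda^*(\cdot,X)|$. The conditional mean $m$ of $|X\triangle X'|$ is finite, and \eqref{eq:infl} gives $m\le1+\Gamma m$. Hence
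\[
|H(z,y)|\le\frac{2}{1-\Gamma}\mathbf 1\{y\le\lambda^*(z,X)\},\qquad\int H^2\,dz\,dy\le\frac{4T}{(1-\Gamma)^2}.
\]
Apply Lemma~\ref{lem:exp} to $\Pi$ with $a=(1-\Gamma)\zeta_u/2$ and exponent $T\zeta_u^2$. With probability at least $1-2e^{-u}$,
\[
|d_X(\lambda,\lambda^*)-\bar d(\lambda)|\le4\zeta_u/(1-\Gamma)\qquad\text{for all }\lambda\in\M.
\]
Combine this with Theorem~\ref{thm:up}. \qed

\noindent\textbf{Proof of Corollary \ref{cor:cl}.}
Apply Theorem~\ref{thm:pred} to each stream with $u+\log N$ in place of $u$. With the stated probability, each $\hat\lambda_n$ is at $\D$-distance less than $\Delta/4$ from its class rule. The triangle inequality finishes the proof. \qed

\noindent\textbf{Proof of Corollary \ref{cor:tr}.}
Since $\D\le2$, we may assume $\eps\le1/4$. Compute $\hat\lambda$ from $Y=X'$ with $\M=\{\lambda,\lambda'\}$. This stream is a $0$-contamination of $X'$. With probability at least $3/4$ it is also a $4\eps$-contamination of $X$. Apply Theorem~\ref{thm:pred} with $u=4$ to both clean streams. As $12e^{-4}<3/4$, there is an outcome for which both conclusions hold for the same $\hat\lambda$. Now use the triangle inequality and $\rho(4\eps)\le4\rho(\eps)$. \qed

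\section{Proof of Supporting Lemmas}\label{s:lem}

\noindent\textbf{Proof of Lemma \ref{lem:weight}.}
Always $\psi\cdot(\lambda'-\lambda)\ge0$. Either $|\psi|=1$ or $|\lambda'-\lambda|\le\delta(\lambda+\lambda')$. Hence
\[
|\lambda'-\lambda|\le\psi\cdot(\lambda'-\lambda)+\delta(\lambda+\lambda').
\]
Integrate along $x$. The integral of $\psi\cdot(\lambda'-\lambda)$ is the difference of the $\psi$-weighted residuals of $\lambda$ and $\lambda'$. Since $\psi^\delta_{\lambda',\lambda}=-\psi$, we obtain \eqref{eq:w1}.

For $a,b,a',b'\ge0$, let $f=(b-a)/(a+b)$ and $f'=(b'-a')/(a'+b')$. Then
\[
(a+b)(f-f')=(b-a)-(b'-a')+f'\cdot(a'+b'-a-b),
\]
also when a denominator vanishes. Since $|f'|\le1$, we get $a|f-f'|\le2(|a-a'|+|b-b'|)$. Take $(a,b)$ and $(a',b')$ to be the values of $(\lambda,\lambda')$ at $(z,x)$ and $(z,y)$. As $\chi$ is $1$-Lipschitz, integration and \eqref{eq:infl} give \eqref{eq:w2}. \qed

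\noindent\textbf{Proof of Lemma \ref{lem:exp}.}
The process $\exp\{a\int H\,dM-\int(e^{aH}-1-aH)\lambda^*\,dz\}$, with integrals taken up to time $t$, is a nonnegative local martingale started at one. Its terminal mean is therefore at most one. Use $e^v-1-v\le v^2$ for $|v|\le1$ and Markov's inequality, and repeat with $-H$. The same argument applies to any marked point process with an intensity, including $\Pi$. \qed

\noindent\textbf{Proof of Lemma \ref{lem:parity}.}
Let $\nu=r/2=\E|X|$, and assume $\E G=0$. If $S$ is an independent uniform point of the interval, the Mecke formula gives $\E[|X|\sigma G(X)]=-\nu\,\E[\sigma G(X\cup\{S\})]$. Hence
\[
\big|\E[(|X|+\nu)\sigma G]\big|\le\nu .
\]
By Cauchy--Schwarz and the Poincar\'e inequality, $|\E[(|X|-\nu)\sigma G]|\le\sqrt\nu\sqrt\nu=\nu$. Subtracting gives $|\E[\sigma G]|\le1$. Finally, $\PP(\sigma=\pm1)=(1\pm e^{-r})/2$, so $\E[G\mid\sigma=\pm1]=\pm\E[\sigma G]/(1\pm e^{-r})$. The two conditional means differ by at most $2/(1-e^{-2r})\le3$. \qed

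\end{document}
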